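# Nonlinear Multivariate Rational Inattention with Small Information Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve dynamic rational inattention problems outside the linear-quadratic-Gaussian framework, to leading order in the cost of information. The state is a controlled multivariate jump diffusion, payoffs need not be quadratic, and any nonanticipating signal is allowed. We assume a smooth, interior, nondegenerate full-information policy, bounded jumps that arrive at a finite rate, and Lipschitz and growth conditions. As the price λ of information tends to zero, the welfare loss is asymptotically √(2λ) times the expected discounted sum of the singular values of a matrix computed from the full-information solution. An explicit information structure attains this loss. All asymptotically optimal strategies have the same local behavior: rescaled errors converge to a Gaussian process with state-dependent variance and persistence, while jumps are absorbed with negligible delay.

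*Keywords:* Rational Inattention, Nonlinear Control, State-Dependent Attention, Tracking Problem, Entropy

*JEL Classifications:* C61, D83, E21, E31.

## 1 Introduction

Rational inattention (RI), proposed by Sims (1998, 2003), explains slow and noisy behavior by the cost of processing information. Most of its dynamic applications use linear-quadratic-Gaussian (LQG) models. For these, Miao, Wu, and Young (2022) provide a general multivariate solution. They solve the full-information problem, express the loss from inattention as a weighted tracking error, and optimize over posterior covariance matrices.

The economic models of interest are rarely LQG, so researchers first approximate them around a steady state. Sims (2006) questions this practice. Outside the LQG case, optimal signals need not be Gaussian, and optimal actions can be discrete (Jung, Kim, Matějka, and Sims (2019)). The approximation also removes any dependence of attention on wealth, stakes, or volatility. The exact problem is hard because its state variable is an entire distribution of beliefs.

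This paper solves the nonlinear problem in continuous time, to leading order in the price $\lambda$ of information. We require a full-information policy that is smooth, interior, and nondegenerate, together with the regularity and growth conditions of Section 2. Shocks need not be small, and the state need not stay near a steady state.

The first result is a welfare formula. Let $G(x)$ be the loading of the full-information action on the Brownian shocks in state $x$, and let $H(x)$ be the curvature of the loss from a wrong action. Theorem 1 shows that the loss from inattention is

$$\sqrt{2\lambda}\;\mathbb E\int_0^\infty e^{-\rho t}\,\big\|H(x_t^*)^{1/2}G(x_t^*)\big\|_*\,dt+o(\sqrt\lambda).$$

Here $\rho$ is the discount rate, $x^*$ is the full-information state, and $\|\cdot\|_*$ is the sum of singular values. Proposition 1 gives a strategy that attains this loss. No optimization is needed beyond the full-information problem.

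The second result determines behavior. Theorem 2 applies to *every* family of strategies that is optimal up to $o(\sqrt\lambda)$, whatever its signals look like. Errors have size $\lambda^{1/4}$ and persist for a time of order $\lambda^{1/2}$. After rescaling, they converge to an Ornstein–Uhlenbeck process whose coefficients are explicit functions of the current state. Gaussian errors and exponential adjustment are therefore conclusions of the theory. Two features of the usual LQG approximation do not survive. Its coefficients must be evaluated at the current state, and its linear response to shocks does not extend to jumps, which are absorbed on a faster time scale.

The main tool is an identity that writes the excess cost of any strategy for tracking a Brownian motion as a squared norm, up to boundary terms. It gives the lower bound. Combined with a deconvolution argument, it also identifies the law of all near-optimal strategies. We apply the results to price setting, to saving with constant relative risk aversion, and to the comparison of RI with adjustment costs.

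Several literatures are related. Multivariate LQG problems are also solved by Tanaka, Mohajerin Esfahani, and Mitter (2018) and Afrouzi and Yang (2021), and in continuous time by Miao (2019). Miao and Zhang (2024) develop linear-quadratic approximations of nonlinear RI problems. Steiner, Stewart, and Matějka (2017) characterize dynamic discrete choice, and Shafieepoorfard, Raginsky, and Meyn (2016) study a steady-state formulation of Markov control under an information constraint.

In control theory, Kostina and Hassibi (2019) treat linear systems with non-Gaussian noise. For nonlinear systems, Atay, Chandrasekaran, and Kostina (2026) relate coding rates to an optimization over directed information, and Leighton et al. (2026) bound from below the information needed for feedback control. Dereich (2008) obtains sharp high-rate asymptotics for noncausal coding of diffusions. We know of no earlier result that gives the sharp loss, or the limit law of all near-optimal strategies, for general nonlinear multivariate RI control.

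The idea of freezing coefficients on short intervals and solving a local Brownian problem comes from work on small trading frictions, in particular Moreau, Muhle-Karbe, and Soner (2017) and Cai, Rosenbaum, and Tankov (2017). Their costs are functionals of the control path. Ours is a functional of the joint law of shocks and signals, so the local problem needs a different argument. That argument uses Föllmer's (1985) representation of entropy, in the form of an information drift (Ankirchner, Dereich, and Imkeller (2006)).

## 2 Nonlinear Control Problems with Rational Inattention

The state $x_t\in\mathbb R^n$ starts at a known point $x_0$ and follows

$$dx_t=b(x_t,u_t)\,dt+\sigma(x_t,u_t)\,dB_t+\int j(x_{t-},u_t,\zeta)\,N(dt,d\zeta).\tag{1}$$

The control $u_t$ lies in a closed convex set $U\subset\mathbb R^m$. The process $B$ is a $d$-dimensional Brownian motion, and $N$ is a Poisson random measure with finite intensity $\nu(d\zeta)$, possibly zero. Write $\xi^t$ for the history of $(B,N)$ up to $t$.

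A *strategy* has three parts:

- a filtered probability space, relative to whose filtration $B$ is Brownian and $N$ is Poisson;
- a subfiltration generated by signal histories $s^t$, which take values in standard Borel spaces;
- a control that is predictable for this subfiltration and has locally square-integrable paths.

Thus signals can take any form, provided they do not anticipate future shocks.

The information processed by time $t$ is the mutual information $I_t=I(\xi^t;s^t)$, measured in nats. This extends the usual cost. In discrete time, when signals concern the current state, the chain rule gives $I_t-I_{t-1}=I(x_t;s_t\mid s^{t-1})$.

**Problem 1** *(Nonlinear control with discounted information costs)* Given a continuous payoff $f$ and $\rho,\lambda>0$, find

$$V_\lambda=\sup\Big\{\mathbb E\int_0^\infty e^{-\rho t}f(x_t,u_t)\,dt-\lambda\int_0^\infty e^{-\rho t}\,dI_t\Big\}.$$

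The last integral means $\rho\int_0^\infty e^{-\rho t}I_t\,dt$. The supremum is over the admissible strategies defined below.

### 2.1 Full Information Case

We take the full-information solution as given. Suppose that $v\in C^2$ solves $\rho v(x)=\max_{u\in U}\{f(x,u)+\mathcal A^uv(x)\}$ with maximizer $g(x)$, where

$$\mathcal A^uv=b'Dv+\tfrac12\operatorname{tr}(\sigma\sigma'D^2v)+\int[v(x+j)-v(x)]\,\nu(d\zeta).$$

Define the *error* and the *regret* by

$$e=g(x)-u,\qquad L(x,u)=\rho v(x)-f(x,u)-\mathcal A^uv(x)\ge0 .$$

Let $x^*$ solve (1) under the policy $g$. Throughout, $C$ and $c$ denote positive constants.

**Assumption 1** The functions $b,\sigma,j$ are Lipschitz in $(x,u)$, uniformly in $\zeta$, and $\sigma,j$ are bounded. The policy $g$ is $C^2$ with bounded first and second derivatives. The set $U$ contains a ball of fixed radius around every $g(x)$. Finally, $x'b(x,g(x))\le C(1+|x|)$.

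**Assumption 2** There is a continuous $H(x)\succ0$ such that $L(x,u)=e'H(x)e+o(|e|^2)$ as $e\to0$, uniformly for $x$ in compact sets. For $x$ in any compact set and all $u\in U$,

$$L(x,u)\ge c\,\big(\min\{|e|^2,1\}+|b(x,u)-b(x,g(x))|^2\big),$$

where $c$ may depend on the set.

**Assumption 3** There is a continuous $\Phi\ge1$ such that

$$L\le\Phi(x)|e|^2,\qquad |f|\le\Phi(x)(1+|x|^2+|u|^2),\qquad |v|\le\Phi(x)(1+|x|^2).$$

For some $q>1$ and $\rho_0<\rho$, we have $\mathbb E\sup_{s\le t}\Phi(x_s)^q\le Ce^{\rho_0t}$ for all $t$ and all strategies.

Assumption 2 is a second-order condition, together with a requirement that distant actions are not nearly optimal. Concavity is not needed. An LQG problem with a positive definite control cost and a stable closed loop satisfies all three assumptions with constant $\Phi$, after a linear change of coordinates.

### 2.2 Control under a Given Information Structure

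A strategy is *admissible* if $\mathbb E\int_0^\infty e^{-\rho t}(|f|+|v|)\,dt<\infty$ and $\mathbb E\sup_{s\le t}|v(x_s)|<\infty$ for every $t$.

Let $\tau$ be an exponential time with rate $\rho$, independent of everything else. Expectations at $\tau$ are discounted averages. Define the average regret and the average information flow by

$$D=\mathbb E\,L(x_\tau,u_\tau),\qquad \kappa=\rho\,\mathbb E\,I_\tau .$$

All proofs appear in Appendix A.

**Lemma 1** *The objective of an admissible strategy equals $v(x_0)-(D+\lambda\kappa)/\rho$.*

This is the nonlinear counterpart of the decomposition used by Miao, Wu, and Young. If the state is exogenous, then $L=f(x,g(x))-f(x,u)$ and the lemma is immediate. In that case $v$ can be taken to be the full-information value, with no smoothness requirement.

## 3 Small Information Costs

Set $\varepsilon=\sqrt{\lambda/2}$ and define the following functions of the state:

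$$G=Dg(x)\,\sigma(x,g(x)),\qquad R=\big(H^{1/2}GG'H^{1/2}\big)^{1/2},$$

$$\Sigma=H^{-1/2}RH^{-1/2},\qquad K=\Sigma H .\tag{2}$$

Then $\Sigma H\Sigma=GG'$ and $\operatorname{tr}R=\|H^{1/2}G\|_*$. Put $\bar r=\mathbb E\operatorname{tr}R(x^*_\tau)$. This is finite because $G$ is bounded and $H\preceq\Phi\,\mathrm{Id}$.

### 3.1 Welfare

**Theorem 1** *Under Assumptions 1–3, as $\lambda\to0$,*

$$V_\lambda=v(x_0)-\sqrt{2\lambda}\;\mathbb E\int_0^\infty e^{-\rho t}\operatorname{tr}R(x_t^*)\,dt+o(\sqrt\lambda).$$

*Equivalently, $\inf(D+\lambda\kappa)=2\varepsilon\bar r+o(\varepsilon)$.*

Persistence and jump risk enter the leading term only through the full-information solution. In particular, the variance of jumps does not add to $GG'$.

To compare with the LQG case, let $\Omega=Dg'H\,Dg$, and let $d_i$ be the eigenvalues of $\sigma'\Omega\sigma$. Then $\operatorname{tr}R=\sum_i\sqrt{d_i}$. The same eigenvalues appear in the reverse water-filling solution that Miao, Wu, and Young derive for equally persistent states (Proposition 4 of their February 2020 version). When periods are short and persistence is near one, that solution gives a regret of about $\varepsilon\sum_i\sqrt{d_i}$. Their special case thus turns out to describe, state by state, every model satisfying our assumptions.

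Call a family of admissible strategies, indexed by $\lambda$, *asymptotically optimal* if its objective is $V_\lambda-o(\sqrt\lambda)$.

### 3.2 Information Structure

We now construct such a family. Fix $\delta\in(0,1)$. Obtain $H^\delta$ by clipping the eigenvalues of $H$ to $[\delta,1/\delta]$, and let $\Sigma^\delta\succ0$ solve $\Sigma^\delta H^\delta\Sigma^\delta=GG'+\delta\,\mathrm{Id}$. Fix an even integer $p>2q/(q-1)$, and set $\eta=\sqrt\varepsilon$ and $h=\varepsilon^p$. The decision maker receives three signals.

*Coarse reports.* At each multiple of $\eta$, she learns the point of $\eta\mathbb Z^n\cap[-1/\eta,1/\eta]^n$ nearest to the state. Let $\hat x_t$ be the latest report, with $\hat x_t=x_0$ for $t<0$. Let $\hat H_t$ and $\hat\Sigma_t$ be the averages of $H^\delta(\hat x_s)$ and $\Sigma^\delta(\hat x_s)$ over $s\in[t-\eta,t]$.

*Alarms.* Let $J_t$ be the sum of the jumps of $g(x_s)$ up to $t$. At each multiple of $h$, she learns the latest increment of $J$, rounded to $h\mathbb Z^m$. Let $\hat J_t$ be the sum of the increments reported strictly before $t$.

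*Main signal.* With an independent Brownian motion $Z$ and $\hat g_0=g(x_0)$, she observes $s_t$ and updates $\hat g_t$ according to

$$ds_t=\varepsilon^{-1}\hat H_t^{1/2}\big(g(x_t)-J_t-\hat g_t\big)dt+dZ_t,\qquad d\hat g_t=\hat\Sigma_t\hat H_t^{1/2}\,ds_t .\tag{3}$$

Her action $u_t$ is the point of $U$ nearest to $\hat g_t+\hat J_t$.

**Proposition 1** *Under Assumptions 1–3, this strategy is admissible for small $\lambda$, and*

$$\limsup_{\delta\to0}\ \limsup_{\lambda\to0}\ (D+\lambda\kappa)/\varepsilon\le2\bar r .$$

By Theorem 1, the strategy is asymptotically optimal when $\delta$ tends to zero slowly enough with $\lambda$. The coarse reports tell the decision maker how much attention to pay. They and the alarms together cost $o(\sqrt\lambda)$.

### 3.3 Behavior

Many information structures are asymptotically optimal. The next theorem shows that all of them produce the same limiting behavior.

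**Theorem 2** *Suppose that Assumptions 1–3 hold. Take any asymptotically optimal family, let $e_t=g(x_t)-u_t$, and fix $\ell>0$. As $\lambda\to0$:*

*(i) $D/\varepsilon\to\bar r$ and $\lambda\kappa/\varepsilon\to\bar r$.*

*(ii) The triple*

$$\Big(x_\tau,\ \big(\varepsilon^{-1/2}(B_{\tau+\varepsilon s}-B_\tau)\big)_{0\le s\le\ell},\ \big(\varepsilon^{-1/2}e_{\tau+\varepsilon s}\big)_{0\le s\le\ell}\Big)$$

*converges in law to $(x,\hat B,\hat e)$. The second component carries the uniform topology, and the third the topology of convergence in Lebesgue measure. The limit $x$ has the law of $x^*_\tau$. Given $x$,*

$$d\hat e_s=-K(x)\hat e_s\,ds+G(x)\,d\hat B_s-\Sigma(x)H(x)^{1/2}dZ_s,\qquad \hat e_0\sim\mathcal N(0,\Sigma(x)),\tag{4}$$

*where $\hat e_0$ and the Brownian motions $\hat B$ and $Z$ are independent.*

*(iii) If $\nu\ne0$ and $\varsigma$ is the $k$th arrival time of $N$, for any fixed $k$, then $\int_0^\ell\min\{|e_{\varsigma+\varepsilon s}|^2,1\}\,ds\to0$ in probability.*

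By part (i), mistakes and information each account for half of the leading loss. In the limit system (4), the mean response of the action to a Brownian impulse is $(\mathrm{Id}-e^{-Ks})G$. The speeds of adjustment in calendar time are therefore the eigenvalues of $R(x)/\varepsilon$. The limiting error lies in a subspace of dimension $\operatorname{rank}G(x)\le\min\{m,n,d\}$.

Part (iii) has no LQG counterpart. A linear filter with gain $K$ would leave an error of $e^{-Ks}$ times the jump in the target after a delay $\varepsilon s$. An asymptotically optimal decision maker leaves none.

The theorems also give the trade-off between regret and an average capacity.

**Corollary 1** *Under Assumptions 1–3, if $\bar r>0$, the infimum of $D$ subject to $\kappa\le\bar\kappa$ is $(1+o(1))\,\bar r^2/(2\bar\kappa)$ as $\bar\kappa\to\infty$.*

## 4 Tracking Problems

Both theorems rest on the following local problem, in which the price of information is normalized to 2.

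Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ relative to some filtration. Let $X$ be a random vector measurable at time zero. In this section, $R\succeq0$ is a bounded $d\times d$ matrix that is a function of $X$. For a process $z$, write $\|z\|^2=T^{-1}\mathbb E\int_0^T|z_s|^2ds$.

**Problem 2** *(Tracking a Brownian target)* Choose a progressively measurable $a$ with $\|a\|<\infty$ to minimize $\|z\|^2+2\mathcal I/T$, where $z=RW-a$ and $\mathcal I=I(W;X,a)$. The path $a$ is viewed as an element of $L^2[0,T]$.

**Proposition 2** *(i) For every $a$,*

$$\|z\|^2+\frac{2\mathcal I}T\ \ge\ 2\,\mathbb E\operatorname{tr}R-\frac{d\log(1+T)+2\,\mathbb E\operatorname{tr}R}{T}.$$

*(ii) Take a sequence of such problems and choices in which $T\to\infty$, $\mathbb E|R|^2$ is bounded, $(X,R)$ converges in law, and*

$$\|z\|^2+2\mathcal I/T-2\,\mathbb E\operatorname{tr}R\to0 .$$

*Then $\|z\|^2-\mathbb E\operatorname{tr}R\to0$. If $S$ is independent and uniform on $[0,T-\ell]$, then $(X,R,W_{S+\cdot}-W_S,z_{S+\cdot})$ converges in law, with the last two components in $C[0,\ell]\times L^2[0,\ell]$. Given $(X,R)$, the limit satisfies*

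$$dz_s=-Rz_s\,ds+R(dW_s-dZ_s),\qquad z_0\sim\mathcal N(0,R),\tag{5}$$

*where $z_0$ and the Brownian motions $W$ and $Z$ are independent.*

The leading constant in part (i) is the one familiar from Gaussian theory (Gorbunov and Pinsker (1974), Miao (2019)). What we add is the identity (A.4) behind it and the stability statement in part (ii).

The idea is to look at $W$ from the viewpoint of someone who knows all future actions. The identity shows that, near the optimum, the target equals a weighted average of future actions plus an independent Gaussian disturbance. The target is itself Gaussian, so this average must be approximately Gaussian as well.

## 5 Applications

### 5.1 Price Setting

A firm faces an exogenous state satisfying Assumption 1, which may include cost, demand, and volatility factors. It sets a log price $u$ and earns

$$f(x,u)=A(x)e^{-\vartheta u}\big(e^u-e^{\mathrm{mc}(x)}\big),\qquad\vartheta>1 .$$

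Demand $A$ is positive, bounded, and continuous. Log marginal cost $\mathrm{mc}$ is bounded and $C^2$ with bounded derivatives. Then $g=\mathrm{mc}+\log(\vartheta/(\vartheta-1))$. Take $U$ to be a compact interval whose interior contains the closure of the range of $g$.

The assumptions hold with constant $\Phi$ and $H=\vartheta(\vartheta-1)\pi/2$, where $\pi(x)$ is maximal profit. The leading flow loss and the speed of adjustment are, respectively,

$$|G(x)|\sqrt{\lambda\vartheta(\vartheta-1)\pi(x)}\qquad\text{and}\qquad |G(x)|\sqrt{\vartheta(\vartheta-1)\pi(x)/\lambda}.$$

One speed applies to all diffusive shocks, and $|G|^2$ adds up their contributions to the variance of cost. Hence greater idiosyncratic volatility accelerates the response to aggregate shocks. Miao, Wu, and Young find such a spillover numerically in an equilibrium model based on Maćkowiak and Wiederholt (2009). Here it holds at leading order for a single firm with its exact profit function. Cost jumps pass through with negligible delay.

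### 5.2 Consumption/Saving

A household has utility $c^{1-\gamma}/(1-\gamma)$, where $0<\gamma\ne1$. Its wealth $e^x$ earns a return with mean $\mu$ and volatility $\sigma>0$. It plans to consume $e^u$. To keep spending feasible, the realized ratio $k$ of consumption to wealth is $e^{u-x}$ clipped to an interval $[\underline k,\overline k]\subset(0,\infty)$. Thus

$$dx_t=(\mu-\sigma^2/2-k_t)\,dt+\sigma\,dB_t .$$

Suppose that the full-information ratio $k^*=[\rho-(1-\gamma)(\mu-\gamma\sigma^2/2)]/\gamma$ is interior, and that $|\gamma-1|(\overline k-\underline k)<k^*$.

Then $g=x+\log k^*$, $G=\sigma$, and $H=\gamma(c^*)^{1-\gamma}/2$, where $c^*=k^*e^x$. Under any strategy, $e^{(1-\gamma)x_t}$ has proportional drift $\rho-k^*+(\gamma-1)(k_t-k^*)$, which is uniformly below $\rho$. Doob's inequality therefore gives Assumption 3 with $\Phi=C(1+e^{(1-\gamma)x})$ and $q$ near one.

The speed of adjustment and the variance $\varepsilon\Sigma$ of the limiting error in log consumption are

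$$\sigma\sqrt{\gamma/\lambda}\,(c^*)^{(1-\gamma)/2}\qquad\text{and}\qquad\sigma\sqrt{\lambda/\gamma}\,(c^*)^{(\gamma-1)/2}.$$

When $\gamma>1$, poorer households adjust faster and make smaller proportional errors. An LQG approximation cannot produce this pattern, because its posterior covariances do not depend on realized wealth.

### 5.3 Adjustment Costs

Sims (1998, 2003) argues that inattention can take the place of adjustment costs. Theorem 2 identifies which adjustment cost it imitates.

Freeze the coefficients at $x$ and suppose $GG'\succ0$. An informed agent who tracks the target $GB$ and minimizes the long-run average of $e'He+\dot u'\Lambda\dot u$ uses the rule $\dot u=(\Lambda^{-1}H)^{1/2}e$. Since $K^2=GG'H$, her impulse responses equal those of (4), in calendar time, when

$$\Lambda(x)=\tfrac\lambda2\,\big(G(x)G(x)'\big)^{-1}.$$

The equivalent adjustment cost therefore falls when the target becomes more volatile. The equivalence concerns mean responses to diffusive shocks. Inattention also adds noise to actions, and it does not delay responses to jumps on this time scale.

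## 6 Conclusion

For smooth continuous-time control problems with an interior optimum, the full-information solution determines the leading cost of inattention and the local law of every near-optimal strategy. That law is the LQG solution for a Brownian target, recomputed at each state, with jumps treated separately. The results concern the leading order in a single agent's problem. They do not cover binding constraints, higher-order precautionary effects, or equilibrium feedback.

## Appendix

## A Proofs

We use two facts about Wiener measure on a finite interval (Föllmer (1985); Lehec (2013), Proposition 1 and Theorem 2).

**(F1)** The law of a Brownian motion plus an adapted drift $\int\alpha\,ds$ has relative entropy at most $\frac12\mathbb E\int|\alpha|^2ds$.

**(F2)** Under any law that is absolutely continuous with respect to Wiener measure, the coordinate process is a Brownian motion plus an adapted drift $\int\alpha\,ds$. The relative entropy of that law equals $\frac12\mathbb E\int|\alpha|^2ds$.

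**Proof of Lemma 1:** By Itô's formula, $e^{-\rho t}v(x_t)+\int_0^te^{-\rho s}(f+L)\,ds$ is a local martingale. Take expectations at localizing times. Remove the localization by dominated convergence for $v$ and $f$, and by monotone convergence for $L$. Then let $t\to\infty$ along a sequence on which $e^{-\rho t}\mathbb E|v(x_t)|\to0$. This gives $\mathbb E\int_0^\infty e^{-\rho t}f\,dt=v(x_0)-D/\rho$. The information cost is $\lambda\kappa/\rho$ by definition. Q.E.D.

Assumptions 1 and 2 imply that, for $x$ in a compact set,

$$|b(x,u)-b(x,g(x))|^2+|\sigma(x,u)-\sigma(x,g(x))|^2+|j(x,u,\zeta)-j(x,g(x),\zeta)|^2\le C\,L(x,u).\tag{A.1}$$

**Lemma 2** *Suppose $D\to0$ along a sequence of strategies, and let $x^*$ be driven by the same shocks as $x$. Then $\sup_{s\le t}|x_s-x_s^*|\to0$ in probability for every $t$.*

**Proof:** Let $\varsigma$ be the first time that $|x|\ge k$. The coefficients under the policy $g$ are Lipschitz. Hence (A.1), Doob's inequality, and Gronwall's lemma give

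$$\mathbb E\sup_{s\le t\wedge\varsigma}|x_s-x_s^*|^2\le C\,\mathbb E\int_0^tL\,ds\to0 .$$

It follows that $\limsup\mathbb P(\varsigma\le t)\le\mathbb P(\sup_{s\le t}|x^*_s|\ge k-1)$. Let $k\to\infty$. Q.E.D.

**Proof of Proposition 1:** Constants may depend on $\delta$ until Step 4. The matrices $\hat H,\hat\Sigma$ and their inverses are bounded, and their time derivatives are $O(1/\eta)$. Between report dates and jump times, the closed-loop system has Lipschitz coefficients. It therefore has a unique strong solution, and $\sup_{s\le t}|x_s|$ has all moments.

*Step 1: moments.* Put $\tilde e_t=(g(x_t)-J_t-\hat g_t)/\sqrt\varepsilon$ and $n_t=J_t-\hat J_t$. Projection onto $U$ is nonexpansive, so $|e_t|\le\sqrt\varepsilon|\tilde e_t|+|n_t|$.

Each jump in $[t-h,t]$ contributes at most $C$ to $|n_t|$, and each earlier jump at most $Ch$. Thus $\mathbb E|n_\tau|^p=O(h)$, and $\mathbb E|n_\tau/\sqrt\varepsilon|^p\to0$.

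Itô's formula gives

$$d\tilde e=-\varepsilon^{-1}\hat\Sigma\hat H\tilde e\,dt+\varepsilon^{-1/2}\big(\mu_t\,dt+G_t\,dB-\hat\Sigma\hat H^{1/2}dZ\big),\qquad\tilde e_0=0,$$

where $G_t=Dg(x_t)\sigma(x_t,u_t)$ is bounded and $|\mu_t|\le C(1+|x_t|+|e_t|)$. Consider

$$\Psi=(1+|x|^2)^{p/2}+\varepsilon\,(\tilde e'\hat\Sigma^{-1}\tilde e)^{p/2}.$$

By Assumption 1, the drift of the first term, including the jump compensator, is at most $C(1+|x|)^{p-1}(1+|e|)$. The drift of the second is at most

$$-c|\tilde e|^p+C|\tilde e|^{p-2}+C\sqrt\varepsilon\,|\tilde e|^{p-1}(1+|x|+|e|)+C(\varepsilon/\eta)|\tilde e|^p .$$

By Young's inequality, for small $\varepsilon$ the drift of $\Psi$ is at most $\rho\Psi+C(1+|n|^p)-c(|x|^p+|\tilde e|^p)$. Apply Itô's formula to $e^{-\rho t}\Psi$, localize, and use $\Psi\ge0$. This gives

$$\mathbb E|x_\tau|^p+\mathbb E|\tilde e_\tau|^p\le C .\tag{A.2}$$

Since $p>2q/(q-1)$, Hölder's inequality and Assumption 3 show that the strategy is admissible. They also show that $\Phi(x_\tau)(|\tilde e_\tau|^2+|e_\tau|^2/\varepsilon)$ is uniformly integrable.

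In particular $D=O(\varepsilon)$, so Lemma 2 applies. Since $x^*$ is almost surely continuous at $\tau$, the differences $\hat H_\tau-H^\delta(x_\tau)$, $\hat\Sigma_\tau-\Sigma^\delta(x_\tau)$, and $G_\tau-G(x_\tau)$ vanish in probability.

*Step 2: regret and information.* With probability tending to one, the projection onto $U$ is inactive at $\tau$. Assumption 2 and uniform integrability then give

$$D/\varepsilon=\mathbb E\,\tilde e_\tau'H(x_\tau)\tilde e_\tau+o(1).$$

A coarse report has entropy $O(\log(1/\varepsilon))$. An alarm is zero when no jump occurs. Given $k\ge1$ jumps, it takes at most $(Ck/h)^m$ values. The number of jumps is Poisson with mean $O(h)$, so an alarm has entropy $O(h\log(1/h))$. All discrete messages up to time $t$ thus have entropy at most $Ct\,\eta^{-1}\log(1/\varepsilon)$.

The mutual information between $\xi^t$ and the main signal is at most the expected relative entropy of the signal's conditional law with respect to Wiener measure. Apply (F1) conditionally on the shocks, as in Kadota, Zakai, and Ziv (1971), and add the entropy of the messages:

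$$I_t\le\frac1{2\varepsilon}\,\mathbb E\int_0^t\tilde e'\hat H\tilde e\,ds+Ct\,\eta^{-1}\log(1/\varepsilon).$$

Since $\lambda=2\varepsilon^2$, we obtain

$$(D+\lambda\kappa)/\varepsilon\le\mathbb E\,\tilde e_\tau'(H+H^\delta)(x_\tau)\tilde e_\tau+o(1).\tag{A.3}$$

*Step 3: averaging.* Let $A(x)\succeq0$ be bounded and continuous. Put $K^\delta=\Sigma^\delta H^\delta$ and

$$M(x)=\int_0^\infty e^{-K^{\delta\prime}s}Ae^{-K^\delta s}\,ds .$$

Then $M\succeq0$ is bounded and continuous, and $K^{\delta\prime}M+MK^\delta=A$. Let $M_t$ be the average of $M(x_s)$ over $[t-\eta,t]$, with $x_s=x_0$ for $s<0$.

Apply Itô's formula to $\varepsilon e^{-\rho t}\tilde e'M_t\tilde e$. By (A.2), the terms from discounting, from $\dot M_t$, and from $\mu_t$ are $O(\sqrt\varepsilon)$. With all quantities evaluated at $\tau$,

$$\mathbb E\,\tilde e'(\hat H\hat\Sigma M_\tau+M_\tau\hat\Sigma\hat H)\tilde e=\mathbb E\operatorname{tr}M_\tau(G_\tau G_\tau'+\hat\Sigma\hat H\hat\Sigma)+o(1).$$

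Pass to the limit using Step 1. Since $GG'\preceq\Sigma^\delta H^\delta\Sigma^\delta$,

$$\limsup\mathbb E\,\tilde e_\tau'A(x_\tau)\tilde e_\tau\le2\,\mathbb E\operatorname{tr}(M\Sigma^\delta H^\delta\Sigma^\delta)(x_\tau^*)=\mathbb E\operatorname{tr}(A\Sigma^\delta)(x^*_\tau).$$

Continuous cutoffs and uniform integrability extend this bound to $A=H+H^\delta$.

*Step 4: removing $\delta$.* The square root is operator monotone and $G$ is bounded. Hence $\Sigma^\delta\preceq C(H^\delta)^{-1/2}$, with $C$ independent of $\delta$. The matrices $H$ and $H^\delta$ share eigenvectors, so $\operatorname{tr}(H+H^\delta)\Sigma^\delta\le C\Phi$.

This trace converges pointwise to $2\operatorname{tr}H\Sigma=2\operatorname{tr}R$. Dominated convergence and (A.3) finish the proof. Q.E.D.

**Proof of Proposition 2:** We may assume $\mathcal I<\infty$.

*Step 1: the information drift.* Let $\zeta$ be an independent standard normal vector, and put $Y=(X,a,W_T+\zeta)$. The chain rule gives

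$$I(W;Y)\le\mathcal I+\tfrac d2\log(1+T).$$

Let $\mathcal G_s$ be generated by $Y$ and by $W$ up to time $s$. Apply (F2) to the conditional law of $W$ given $Y$. We obtain

$$dW=\alpha\,ds+d\widetilde W,\qquad T\|\alpha\|^2=2I(W;Y),$$

where $\widetilde W$ is a $\mathcal G$-Brownian motion. In particular, $\widetilde W$ is independent of $Y$.

Now take a bounded simple process $\beta$ that is predictable for the filtration generated by $X$ and the past of $(W,a)$. Both $\int\beta'dW$ and $\int\beta'd\widetilde W$ have mean zero, so $\mathbb E\int\beta'\alpha\,ds=0$. Such processes approximate $z$ in the norm $\|\cdot\|$. Therefore

$$\mathbb E\int_0^Tz'\alpha\,ds=0 .$$

*Step 2: the identity.* Solve the ordinary differential equation

$$d\overline W/ds=R\overline W-a,\qquad\overline W_T=W_T+\zeta,$$

backward in time. The path $\overline W$ is a function of $Y$, and it is square integrable because $R$ is bounded. Put

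$$k=\overline W-W,\qquad w=Rk,\qquad\phi=R\overline W-a=w+z .$$

In the filtration $\mathcal G$, Itô's formula gives

$$d(k'Rk)=\big[2w'(w+z)-2w'\alpha+\operatorname{tr}R\big]ds-2w'd\widetilde W .$$

Since $k_T=\zeta$, taking expectations yields

$$2\,\mathbb E\int_0^Tw'\alpha\,ds=\mathbb E\int_0^T\big[2w'(w+z)+\operatorname{tr}R\big]ds+\mathbb E\,k_0'Rk_0-\mathbb E\operatorname{tr}R .$$

Define $\psi=\alpha-z-2w$, so that

$$|\psi|^2=|\alpha|^2+|z|^2+4w'(w+z)-2z'\alpha-4w'\alpha .$$

Integrating and substituting, we find

$$\|z\|^2+\|\alpha\|^2-2\,\mathbb E\operatorname{tr}R=\|\psi\|^2+\frac2T\,\mathbb E\big(k_0'Rk_0-\operatorname{tr}R\big).\tag{A.4}$$

Together with Step 1, this proves (i).

*Step 3: an independent Gaussian component.* Under the hypotheses of (ii), equation (A.4) gives $\|\psi\|\to0$ and $\mathbb E\,k_0'Rk_0/T\to0$. Since $dk=(\phi-\alpha)\,ds-d\widetilde W$,

$$dw=-R(w+\psi)\,ds-R\,d\widetilde W .$$

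Let $w^\circ$ solve the same equation with $\psi=0$, starting from $(R/2)^{1/2}\zeta^\circ$, where $\zeta^\circ$ is a new independent standard normal vector. Given $X$, the process $w^\circ$ is stationary, centered, and Gaussian with covariance $R/2$. Also given $X$, the pair $(w^\circ,\widetilde W)$ is independent of $\phi$. We have

$$w_s-w_s^\circ=e^{-Rs}(Rk_0-w_0^\circ)-\int_0^sRe^{-R(s-t)}\psi_t\,dt .$$

Young's convolution inequality, applied in each eigendirection of $R$, gives

$$\|w-w^\circ\|\le\Big(\frac{\mathbb E\,k_0'Rk_0}{2T}\Big)^{1/2}+\Big(\frac d{4T}\Big)^{1/2}+\|\psi\|\to0 .$$

Since $z=\phi-w$ and $\alpha=\phi+w+\psi$,

$$\|z-(\phi-w^\circ)\|\to0,\qquad\|\alpha-(\phi+w^\circ)\|\to0 .\tag{A.5}$$

The orthogonality of $z$ and $\alpha$ now gives

$$\|\phi\|^2=\|w^\circ\|^2+o(1)=\tfrac12\mathbb E\operatorname{tr}R+o(1).\tag{A.6}$$

Conditional independence then gives $\|z\|^2=\|\phi\|^2+\|w^\circ\|^2+o(1)=\mathbb E\operatorname{tr}R+o(1)$.

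*Step 4: deconvolution.* For any process $\beta$,

$$\mathbb E\int_0^\ell|\beta_{S+s}|^2ds\le\frac{\ell T}{T-\ell}\,\|\beta\|^2 .\tag{A.7}$$

From now on, shift all processes by $S$ and restart $W$ and $\widetilde W$ at zero. By stationarity, the law of $(w^\circ,\widetilde W)$ given $(Y,S)$ depends only on $R$, and does so continuously. This pair therefore remains independent of $\phi$ given $X$.

For deterministic $\beta\in L^2[0,\ell]$, (A.5) and (A.7) give

$$\int_0^\ell\beta'dW=\int_0^\ell\beta'\phi\,ds+\int_0^\ell\beta'(w^\circ ds+d\widetilde W)+o_{L^2}(1).$$

Given $X$, the left side is $\mathcal N(0,\int|\beta|^2)$.

In an eigendirection of $R$ with eigenvalue $r$, the process $w^\circ$ is the white noise $d\widetilde W/ds$ passed through the filter $-r/(r+i\omega)$. Hence $w^\circ+d\widetilde W/ds$ has filter $i\omega/(r+i\omega)$. The squared moduli of these two filters add to one. The last integral above is therefore conditionally Gaussian with variance $\int|\beta|^2-Q(R,\beta)$, where $Q(R,\beta)$ is the conditional variance of $\int\beta'w^\circ ds$.

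Its characteristic function at one is at least $\exp(-\frac12\int|\beta|^2)$, so we may divide by it. This gives

$$\mathbb E\Big[\exp\Big(i\int_0^\ell\beta'\phi\,ds\Big)\,\Big|\,X\Big]-e^{-Q(R,\beta)/2}\to0\quad\text{in }L^1 .$$

Thus every finite-dimensional projection of $\phi$ converges in law, jointly with $(X,R,w^\circ,\widetilde W)$. The limit is the projection of a conditionally independent copy $\phi^\infty$ of $w^\circ$.

By (A.6) and (A.7), $\limsup\mathbb E\int_0^\ell|\phi|^2\le\mathbb E\int_0^\ell|\phi^\infty|^2$. Fix an orthonormal basis of $L^2[0,\ell]$, and apply Fatou's lemma to an initial segment of the coordinates. The expected squared tail of $\phi$ is then asymptotically no larger than that of $\phi^\infty$, which is small when the segment is long. Hence the joint convergence holds with $\phi$ in $L^2[0,\ell]$.

By (A.5), the limit has $z=\phi^\infty-w^\circ$ and $dW=(\phi^\infty+w^\circ)\,ds+d\widetilde W$. This pair is conditionally centered and Gaussian, with independent eigendirections. Normalize white noise to have spectral density one. Then $z$ has spectral density $2r^2/(r^2+\omega^2)$, and its cross-spectrum with $dW/ds$ is

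$$\frac{r^2-i\omega r}{r^2+\omega^2}=\frac r{r+i\omega}.$$

These are the spectra of (5). When $r=0$, both descriptions give $z=0$. Q.E.D.

**Proof of Theorem 1:** Proposition 1 gives $\inf(D+\lambda\kappa)\le2\varepsilon\bar r+o(\varepsilon)$. For the converse, take any sequence of strategies with $\lambda\to0$ and $D+\lambda\kappa=O(\varepsilon)$.

Adding idle independent Brownian motions leaves $I_t$ unchanged, so assume $d\ge m$. Extend vectors in $\mathbb R^m$, and the matrices $H^{1/2}G$ and $R(x)$, by zeros to dimension $d$. Choose a measurable polar decomposition $H^{1/2}G=R(x)O(x)$ with $O(x)$ orthogonal.

*Step 1: a random block.* Put

$$T=\varepsilon^{-1/4},\qquad\Delta=\varepsilon T=\varepsilon^{3/4},\qquad\theta=\Delta\lfloor\tau/\Delta\rfloor .$$

The offset $\tau-\theta$ is independent of $\theta$. Its density is within a factor $1+O(\Delta)$ of the uniform density on $[0,\Delta]$.

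Fix $k>0$. Let $A$ be the event that $|x_\theta|\le k$ and $N$ has no arrival in $(\theta,\theta+\Delta]$. Let $\Pi$ be the projection onto the ball of radius $T$ centered at zero. Define

$$\hat B_s=\varepsilon^{-1/2}(B_{\theta+\varepsilon s}-B_\theta),\qquad W=O(x_\theta)\hat B,\qquad R=1_AR(x_\theta),$$

$$\tilde a_s=1_A\,\varepsilon^{-1/2}H(x_\theta)^{1/2}\big(u_{\theta+\varepsilon s}-g(x_\theta)\big),\qquad a=\Pi\tilde a,\qquad X=(x_\theta,O(x_\theta),R).$$

Future increments of $B$ and $N$ are independent of each other and of the past. So $W$ is a Brownian motion in the shifted filtration, enlarged at time zero by $\theta$ and by the increments of $N$ on the block. We have an instance of Problem 2, with $z=RW-a$.

*Step 2: information.* Let $B^+$ and $N^+$ denote the increments on $[t,t+\Delta]$. The chain rule and the independence of $B^+$ from $(\xi^t,N^+)$ give

$$I_{t+\Delta}=I(\xi^t,N^+;s^{t+\Delta})+I(B^+;s^{t+\Delta}\mid\xi^t,N^+)\ge I_t+I(B^+;\xi^t,N^+,s^{t+\Delta}).$$

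On $\{\theta=t\}$, the pair $(X,a)$ is a function of $(\xi^t,N^+,s^{t+\Delta})$. Also, $W$ and $\hat B$ are each independent of $(\theta,X)$, and they determine each other given $X$. With $\beta=e^{-\rho\Delta}$, it follows that

$$\mathcal I\le(1-\beta)\sum_{i\ge0}\beta^i\big(I_{(i+1)\Delta}-I_{i\Delta}\big)=(1-\beta)^2\sum_{i\ge0}\beta^iI_{(i+1)\Delta}\le\frac{1-\beta}\beta\,\mathbb E\,I_\tau .$$

The last inequality holds because $I_t$ is nondecreasing. Therefore

$$2\mathcal I/T\le\lambda\kappa/\varepsilon+o(1).\tag{A.8}$$

*Step 3: regret.* Constants in this step depend on $k$. Put $\varrho=\varepsilon^{1/16}$. On $A$, stop the state when it first reaches distance $\varrho$ from $x_\theta$. We have $\mathbb E\int_\theta^{\theta+\Delta}L\,dt=O(\Delta\varepsilon)$. By (A.1), the stopped displacement then has second moment $O(\Delta)$, so stopping occurs with probability $O(\Delta/\varrho^2)$.

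Let $\chi_s$ be the indicator that $A$ holds, the state has not been stopped by time $\theta+\varepsilon s$, and $|e_{\theta+\varepsilon s}|\le\varrho$. Assumption 2 and Markov's inequality give

$$\|1_A-\chi\|^2=O(\Delta/\varrho^2)+O(\varepsilon/\varrho^2)=O(\varepsilon^{5/8})=o(T^{-2}).\tag{A.9}$$

Put $y_s=\chi_s\,\varepsilon^{-1/2}H(x_\theta)^{1/2}e_{\theta+\varepsilon s}$. Write $\chi(\tau)$ for the value of $\chi$ at calendar time $\tau$, and $L_\tau=L(x_\tau,u_\tau)$. The expansion in Assumption 2 gives

$$\|y\|^2=\mathbb E[\chi(\tau)L_\tau]/\varepsilon+o(1).$$

Before stopping, the drift of $g(x_t)$ is bounded by $C(1+\sqrt L)$. Its diffusion coefficient differs from $G(x_\theta)$ by at most $C(|x_t-x_\theta|+\sqrt L)$. The Itô isometry therefore gives

$$\|y-\chi(RW-\tilde a)\|^2\le C(\Delta^2+\Delta\varepsilon)/\varepsilon\to0 .$$

Let $z^\Pi=\Pi(RW)-\Pi\tilde a$. Gaussian tails give $\|z-z^\Pi\|\to0$. Since $|z^\Pi|\le2T\,1_A$, (A.9) gives $\|(1-\chi)z^\Pi\|\to0$.

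Projection onto a convex set is firmly nonexpansive, which means

$$|z^\Pi|^2+|RW-\tilde a-z^\Pi|^2\le|RW-\tilde a|^2 .$$

Multiply by $\chi$, integrate, and insert the preceding estimates. We obtain

$$\|z\|^2+\|y-z\|^2+\mathbb E[(1-\chi(\tau))L_\tau]/\varepsilon\le D/\varepsilon+o(1).\tag{A.10}$$

*Step 4: conclusion.* Statement (A.10) and the limit $\|1_A-\chi\|\to0$ hold for each fixed $k$. They therefore continue to hold if $k\to\infty$ slowly enough along the sequence. Make such a choice.

By Lemma 2, $\mathbb P(A)\to1$ and $x_\theta-x^*_\tau\to0$ in probability. Assumption 3 bounds $\mathbb E|R|^2\le C\,\mathbb E\Phi(x_\theta)$, so $\mathbb E\operatorname{tr}R\to\bar r$. Proposition 2(i), (A.8), and (A.10) yield

$$2\bar r-o(1)\le\|z\|^2+2\mathcal I/T\le\|z\|^2+\lambda\kappa/\varepsilon+o(1)\le(D+\lambda\kappa)/\varepsilon+o(1).\tag{A.11}$$

Lemma 1 converts the two bounds into the formula for $V_\lambda$. Q.E.D.

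**Proof of Theorem 2:** Use the preceding construction. It suffices to show that every sequence has a subsequence along which the claims hold. The orthogonal group is compact, so we may assume that $X$ converges in law.

By asymptotic optimality and Theorem 1, every expression in (A.11) tends to $2\bar r$. Thus Proposition 2(ii) applies, and (A.10) gives

$$\|y-z\|\to0,\qquad\mathbb E[(1-\chi(\tau))L_\tau]=o(\varepsilon).\tag{A.12}$$

Proposition 2(ii) gives $\|z\|^2\to\bar r$. Part (i) now follows from (A.11).

For part (ii), the law of $(\tau-\theta)/\varepsilon$ is within $o(1)$ in total variation of the uniform law on $[0,T-\ell]$. We may therefore replace $\tau$ by $\theta+\varepsilon S$.

We have $\|1-\chi\|\to0$. By (A.7) and (A.12), the difference between $\varepsilon^{-1/2}H(x_\theta)^{1/2}e_{\tau+\varepsilon\cdot}$ and $z_{S+\cdot}$ vanishes in measure, in probability. Also $x_\tau-x_\theta\to0$ in probability.

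The relation $H^{1/2}G=RO$ passes to the limit by continuity. Substitute $W=O\hat B$ in (5), keep the first $m$ coordinates, and set $\hat e=H^{-1/2}z$. The definitions in (2) give (4). This law does not depend on the subsequence.

For part (iii), the arrival time $\varsigma$ has a density, and $\varepsilon/\Delta\to0$. With probability tending to one, $[\varsigma,\varsigma+\varepsilon\ell]$ lies inside the block that contains $\varsigma$. On that block $\chi=0$. The second statement in (A.12) then implies

$$\varepsilon^{-1}\int_\varsigma^{\varsigma+\varepsilon\ell}L\,dt\to0\quad\text{in probability}.$$

By Lemma 2, the state on this interval is bounded in probability. The lower bound in Assumption 2 gives the claim. Q.E.D.

**Proof of Corollary 1:** Apply Theorem 1 with $\varepsilon=\bar r/(2\bar\kappa)$. Every strategy with $\kappa\le\bar\kappa$ has

$$D\ge2\varepsilon\bar r-2\varepsilon^2\bar\kappa-o(\varepsilon)=(1-o(1))\,\bar r^2/(2\bar\kappa).$$

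Conversely, fix $\delta>0$ and take an asymptotically optimal family with $\varepsilon=(1+\delta)\bar r/(2\bar\kappa)$. By Theorem 2(i), it eventually satisfies $\kappa\le\bar\kappa$, and it has $D=(1+\delta+o(1))\,\bar r^2/(2\bar\kappa)$. Let $\delta\to0$. Q.E.D.
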